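\documentclass{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[left=2.0cm,right=2.0cm,top=2.5cm,bottom=3.5cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The worst case of the Mann-type proximal point algorithm]{Moduli of regularity and the worst case of the Mann-type proximal point algorithm in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

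\begin{abstract}
Using generalized Fej\'er monotonicity, Pischke obtained a rate of convergence for the Mann-type proximal point algorithm in Banach spaces in terms of a modulus of regularity $\rho$. We study how far this rate can be improved. Suppose that the moduli of convexity and smoothness have power types $q$ and $s$ with $s<q$, that the step sizes are at least $1$, and that $\rho(t)/t$ is nondecreasing and at most $1/2$. Put $K(\eps)=\eps/\rho(\eps^{q/s})$. Up to constant factors in front of $K$ and of $\eps$, the best rate that is uniform in the operator is (1) $K(\eps)$ for convex minimization over the class of all such spaces and (2) $K(\eps)^2$ for maximally monotone operators on $\ell_p^d$, for fixed $p\neq2$ and $d\geq4$. In particular, a linear modulus gives only a polynomial uniform rate in these spaces.

For $p<2$, the upper bound in (2) holds in every $L^p$-space. For $p>6$, the dimension changes the exponent: the best rate valid in all dimensions lies between $K(\eps)^{p/3}$ and $K(\eps)^p$. We also determine the exponent of the best uniform rate over the class of $L^p$-spaces, $p\neq2$, under H\"older subregularity of the operator.
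\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the speed of convergence of iterations that are Fej\'er monotone with respect to one distance while their regularity is measured in another. For sequences which are Fej\'er monotone with respect to a metric, Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLAN} showed how a modulus of regularity $\rho$ yields a rate of convergence. Pischke \cite{Pis} extended this to a wide class of distances, including Bregman distances (see \cite{FP} for related later work in continuous time). In that extension one passes from the metric to the new distance and back, and as a result $\rho$ is evaluated at an argument much smaller than the accuracy that is asked for.

The last theorem of \cite{Pis} is an instance of this. It concerns the algorithm of Kamimura, Kohsaka and Takahashi \cite{KKT},
\begin{equation}\label{eq:alg}
x_{n+1}=J^{-1}\left(\alpha_nJx_n+(1-\alpha_n)JJ_{r_n}x_n\right),\qquad J_r=(J+rT)^{-1}J,
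\end{equation}
where $T$ is a maximally monotone operator on a uniformly convex and uniformly smooth Banach space with duality map $J$. Regularity means that $\norm{x-J_1x}<\rho(t)$ implies $\dist(x,T^{-1}0)<t$. If the moduli of convexity and smoothness have power types $q$ and $s$, the number of steps given there for accuracy $\eps$ has the order $\rho(c\eps^{q^2})^{-q^2/(s-1)}$. For a linear modulus in $\ell_4^d$, this is $\eps^{-256}$. In a Hilbert space, on the other hand, a linear modulus is known to give the order $\log(1/\eps)$. It is thus natural to ask how much of the loss is caused by the algorithm itself.

\medskip

We answer this under mild normalizations, the main ones being that $r_n\geq1$ and that $\rho(t)/t$ is nondecreasing and at most $1/2$. For $s<q$, everything is governed by
\[
K(\eps)=\frac{\eps}{\rho(\eps^{\kappa})},\qquad\kappa=\frac qs.
\]
In $L^p$, we have $\kappa=\max\{p/2,2/p\}$. As in \cite{Pis}, rates are required to be uniform in the operator. Up to constant factors in front of $K$ and of $\eps$, we prove the following.
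\begin{enumerate}
\item If $T$ is a subdifferential, then $K(\eps)$ is a rate in every space with these power types (Theorem \ref{thm:convex}). It cannot be improved in $\ell_s^2\oplus_2\ell_q^2$, nor in $\ell_p^2$ for $p\neq2$ (Theorem \ref{thm:lower}).
\item For general $T$ on $\ell_p^d$, with $p\neq2$ and $d\geq4$ fixed, the best rate is $K(\eps)^2$. For $p<2$, the upper bound holds in every $L^p$-space (Proposition \ref{pro:general} and Theorems \ref{thm:finite} and \ref{thm:lower}).
\item For $p\geq3$, the best rate that holds in $\ell_p^d$ for all $d$ lies between $K(\eps)^{p/3}$ and $K(\eps)^p$ (Theorem \ref{thm:dimension}). So (2) has no dimension-free version if $p>6$.
\item Suppose instead that $\norm{u}\geq\lambda\dist(y,T^{-1}0)^\gamma$ for $u\in Ty$, where $\lambda>0$ and $\gamma\geq1$. Then the best rate over all $L^p$-spaces, $p\neq2$, is $\eps^{-2\kappa(\gamma+1-s)}$, except that convergence is linear if $\gamma=1$ and $p>2$ (Theorems \ref{thm:subreg} and \ref{thm:lower}).
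\end{enumerate}
In the above example of $\ell_4^d$ with fixed $d\geq4$, the true orders are therefore $\eps^{-1}$ for convex minimization and $\eps^{-2}$ in general. The small argument of $\rho$ can be enlarged from $\eps^{q^2}$ to $\eps^{q/s}$, but no further. For a linear modulus and large $p$, the exponent of $1/\eps$ is $p-2$ in each fixed dimension $d\geq4$, while it has the order $p^2$ over all dimensions. We do not determine the exact exponent in (3), nor the best rate for general operators over all spaces with $q>2$.

\medskip

In Hilbert spaces, rates under regularity assumptions go back to Rockafellar \cite{Roc76} and Luque \cite{Luq}. See \cite{BNPS,BLT} for H\"older regularity and \cite{GY} for optimal linear factors, where plane rotations serve as extremal examples. The two orders $K$ and $K^2$ mirror what is known there for $\kappa=1$. Outside of Hilbert spaces, the closest work known to us besides \cite{Pis} is that of Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM}, who show that Bregman proximal methods can converge sublinearly on strongly monotone problems, depending on the growth of the Bregman distance at the solution. Rates for iterated Bregman projections under regularity assumptions are studied in \cite{BM}. The effect in our examples needs a non-unique solution. The set of zeros is tilted in such a way that the iterates are $\eps^\kappa$-close to it while they are still $\eps$-far from their limit.

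\section{Preliminaries: uniform rates under a modulus of regularity}

Throughout, $X$ is a real, uniformly convex and uniformly smooth Banach space and
\[
\phi(x,y)=\norm{x}^2-2\langle x,Jy\rangle+\norm{y}^2\geq(\norm x-\norm y)^2.
\]
This function is convex in $x$ and in $Jy$, and it satisfies
\begin{equation}\label{eq:three}
\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle z-y,Jy-Jx\rangle.
\end{equation}
In particular, $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$.

\begin{definition}
Let $1<s\leq2\leq q<\infty$ with $s<q$. We say that $X$ has \emph{power type $(q,s)$} if there are $c,C>0$ with
\begin{equation}\label{eq:type}
c\norm{x-y}^q\leq\phi(x,y)\leq C\norm{x-y}^s\qquad\text{whenever }\norm x,\norm y\leq11.
\end{equation}
\end{definition}

By the inequalities of Alber \cite{Alb}, this holds if the moduli of convexity and smoothness have power types $q$ and $s$. For $L^p$-spaces, we always assume $1<p<\infty$ and $p\neq2$, and we take $q=\max\{p,2\}$ and $s=\min\{p,2\}$. The constants in \eqref{eq:type} then depend only on $p$.

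We fix $\bar\alpha\in[0,1)$. Unless we say otherwise, $c$ and $C$ denote positive constants which may change from line to line and depend only on $\bar\alpha$, $q$, $s$ and the constants in \eqref{eq:type}. They never depend on $\rho$, $\eps$ or $T$. We write $A\asymp B$ for $cB\leq A\leq CB$.

\begin{definition}
A function $\rho:(0,\infty)\to(0,\infty)$ is \emph{admissible} if $\rho(t)/t$ is nondecreasing and at most $1/2$. We put $\rho(0)=0$, $\kappa=q/s>1$ and $K(\eps)=\eps/\rho(\eps^\kappa)$.
\end{definition}

From now on, $\rho$ is always admissible. Then
\begin{equation}\label{eq:K}
K(\eps)\geq2\eps^{1-\kappa}\qquad\text{and}\qquad K(b\eps)\leq b^{1-\kappa}K(\eps)\quad\text{for }b\geq1.
\end{equation}

\begin{definition}
A \emph{run} in $X$ is a sequence \eqref{eq:alg} where $T\subseteq X\times X^*$ is maximally monotone, $Z=T^{-1}0$ meets the closed unit ball, $\norm{x_0}\leq1$, $0\leq\alpha_n\leq\bar\alpha$ and $r_n\geq1$. It is \emph{$\rho$-regular} if
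\begin{equation}\label{eq:reg}
\norm{x-J_1x}\geq\rho(\dist(x,Z))\qquad\text{whenever }\norm x\leq5.
\end{equation}
Let $N_X(\rho,\eps)$ be the least $N$ such that $\norm{x_n-x_m}\leq\eps$ for all $n,m\geq N$ and all $\rho$-regular runs in $X$. Define $N^\partial_X(\rho,\eps)$ in the same way, admitting only subdifferentials of proper, lower semicontinuous, convex functions.
\end{definition}

Condition \eqref{eq:reg} says that $\rho$ is a modulus of regularity in the sense of \cite[Section 8]{Pis} for the ball of radius $5$. We often use it in the following form:
\begin{equation}\label{eq:reg2}
y=J_1x,\quad\norm y\leq4,\quad t\leq1,\quad\dist(y,Z)\geq2t\qquad\text{imply}\qquad\norm{x-y}\geq\rho(t).
\end{equation}
Indeed, either $\norm{x-y}\geq t\geq\rho(t)$, or else $\norm x\leq5$ and $\dist(x,Z)\geq t$.

\medskip

Given a run, put $y_n=J_{r_n}x_n$ and $u_n=(Jx_n-Jy_n)/r_n\in Ty_n$. As in \cite{KKT}, \eqref{eq:three} and convexity give
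\begin{equation}\label{eq:fejer}
\phi(y,x_{n+1})\leq\phi(y,x_n)-(1-\alpha_n)\left(\phi(y_n,x_n)+2r_n\langle y_n-y,u_n\rangle\right)\qquad\text{for all }y\in X.
\end{equation}
For $z\in Z$, the sequence $\phi(z,x_n)$ is thus nonincreasing, and $\phi(z,y_n)\leq\phi(z,x_n)$ by \eqref{eq:three}. Taking $\norm z\leq1$ shows that $\norm{x_n},\norm{y_n}\leq3$. Write $a(x)=\min_{z\in Z}\phi(z,x)$ and $a_n=a(x_n)$. Then $a_0\leq4$ and
\begin{equation}\label{eq:descent}
a_n-a_{n+1}\geq(1-\bar\alpha)\phi(y_n,x_n).
\end{equation}
If $\norm x\leq5$, then both the minimizer $\Pi x$ in the definition of $a(x)$ and the zero nearest to $x$ have norm at most $11$. So \eqref{eq:type} yields
\begin{equation}\label{eq:dist}
\dist(x,Z)\geq c\,a(x)^{1/s}\qquad\text{and}\qquad\norm{x-\Pi x}\leq C\,a(x)^{1/q}.
\end{equation}
All upper bounds will be obtained by estimating the sizes of the intervals $I_a=\{n\mid a/2<a_n\leq a\}$.

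\begin{lemma}\label{lem:levels}
Let $F:(0,\infty)\to(0,\infty)$ and $\beta>0$ satisfy $F(b\eps)\leq b^{-\beta}F(\eps)$ for all $\eps>0$ and $b\geq1$. Suppose that $|I_a|\leq F(a^{1/q})$ for all $a\in(0,8]$. Then the run converges to a zero of $T$, and for $\eps\leq1$ there is an $N\leq CF(c\eps)$ with $\norm{x_n-x_m}\leq\eps$ for all $n,m\geq N$. Here $C$ also depends on $\beta$. If instead $|I_a|\leq C$ for all $a$, the same holds with $N\leq C\log(2/\eps)$.
\end{lemma}
\begin{proof}
For $n\geq N$, we have $\phi(\Pi x_N,x_n)\leq a_N$ and hence $\norm{x_n-\Pi x_N}\leq Ca_N^{1/q}$. So we can let $N$ be the number of indices with $a_n>(c\eps)^q$. These are covered by the sets $I_a$ with $a=2^i(c\eps)^q\leq8$ and $i\geq1$, whose sizes are at most $2^{-i\beta/q}F(c\eps)$ or $C$, respectively. The limit lies in the closed set $Z$ since $a_n\to0$.
\end{proof}

\section{Rates of convergence in spaces of power type}

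In this section, $X$ has power type $(q,s)$ and $0<\eps\leq1$.

\subsection{General operators}

We begin with the bound that follows from looking at one step at a time.

\begin{proposition}\label{pro:general}
Every $\rho$-regular run converges to a zero of $T$, and $N_X(\rho,\eps)\leq CK(c\eps)^q$.
\end{proposition}
\begin{proof}
Let $n\in I_a$ and let $y_n+v$ be the zero nearest to $y_n$. Adding \eqref{eq:three} for $z=y_n\pm v$ gives
\[
a_n\leq\phi(y_n+v,x_n)+\phi(y_n-v,x_n)\leq2\phi(y_n,x_n)+C\norm v^s.
\]
So either $\phi(y_n,x_n)\geq a/8$ or $\dist(y_n,Z)\geq2ca^{1/s}$. In the second case, put $x=J^{-1}(Jy_n+u_n)$, so that $J_1x=y_n$. Since $r_n\geq1$, the point $Jx$ lies between $Jy_n$ and $Jx_n$. By convexity, \eqref{eq:type} and \eqref{eq:reg2},
\[
\phi(y_n,x_n)\geq\phi(y_n,x)\geq c\rho(ca^{1/s})^q.
\]
Now \eqref{eq:descent} gives $|I_a|\leq C(1+a/\rho(ca^{1/s})^q)\leq CK(ca^{1/q})^q$, and Lemma \ref{lem:levels} applies by \eqref{eq:K}.
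\end{proof}

\subsection{Convex minimization}

For subdifferentials, the exponent $q$ can be replaced by $1$. The reason is that $x-J_1x$ is the gradient of the Bregman--Moreau envelope in the dual variable (compare \cite{BCN}). Regularity then gives growth of this envelope, in the manner familiar from the theory of error bounds (see e.g.\ \cite{DL}). We use Ekeland's principle \cite{Eke} in the following form: if $e\geq0$ is continuous and G\^ateaux differentiable on a Banach space, then within distance $R>0$ of any point $w$ there is a point at which $\norm{\nabla e}\leq e(w)/R$.

\begin{theorem}\label{thm:convex}
$N^\partial_X(\rho,\eps)\leq CK(c\eps)$.
\end{theorem}
\begin{proof}
Let $T=\partial f$ with $\min f=0$ and put $g=f+\frac12\norm\cdot^2$. Define $e:X^*\to[0,\infty)$ by
\[
e(Jx)=\min_{y\in X}\left(f(y)+\tfrac12\phi(y,x)\right)=\tfrac12\norm{Jx}^2-g^*(Jx).
\]
The conjugate $g^*$ is finite, hence continuous, and its subdifferential at $Jx$ is $\{J_1x\}$. So $e$ is continuous and G\^ateaux differentiable with $\nabla e(Jx)=x-J_1x$. For $z\in Z$, we have $\langle y_n-z,u_n\rangle\geq f(y_n)$, and so \eqref{eq:fejer} gives
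\begin{equation}\label{eq:envelope}
a_n-a_{n+1}\geq(1-\bar\alpha)\left(\phi(y_n,x_n)+2f(y_n)\right)\geq2(1-\bar\alpha)e(Jx_n).
\end{equation}

Let $a_n>0$ and put $R=c_0a_n^{1-1/q}$ for a small constant $c_0\leq1/4$. By Ekeland's principle, there is an $x$ with
\[
\norm{Jx-Jx_n}\leq R\qquad\text{and}\qquad\norm{x-J_1x}\leq e(Jx_n)/R.
\]
Note that $\norm x\leq4$. From $\phi(x,x_n)\leq2R\norm{x-x_n}\leq CR\,\phi(x,x_n)^{1/q}$, we get $\phi(x,x_n)\leq CR^{q/(q-1)}$. If we had $a(x)\leq a_n/2$, then \eqref{eq:three} and \eqref{eq:dist} would give
\[
a_n\leq\phi(\Pi x,x_n)\leq\frac{a_n}2+CR^{q/(q-1)}+CRa_n^{1/q}\leq\left(\frac12+Cc_0\right)a_n,
\]
which is false for small $c_0$. Thus $a(x)>a_n/2$, and \eqref{eq:dist} and \eqref{eq:reg} yield $e(Jx_n)\geq R\,\rho(ca_n^{1/s})$. By \eqref{eq:envelope}, we obtain $|I_a|\leq CK(ca^{1/q})$, and Lemma \ref{lem:levels} applies.
\end{proof}

\section{Rates of convergence in $L^p$-spaces}

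In this section, $X$ is an $L^p$-space and $0<\eps\leq1$. We now look at blocks of steps. If little progress is made during a block, then the average over that block is almost a zero, and from it we construct a point that violates regularity.

\subsection{A metric comparable to $\sqrt\phi$}

Let $Mx=\norm x^{1-p/2}|x|^{p/2}\sgn x\in L^2$ be the homogeneous Mazur map (see \cite[Chapter 9]{BL}) and put $D(x,y)=\norm{Mx-My}_2$. This is a metric on $X$, and $\norm{Mx}_2=\norm x$. Comparisons of the following kind are well known for the kernel $\norm\cdot^p$ (see \cite{DE,Kin}).

\begin{lemma}\label{lem:mazur}
For all distinct $x,y\in X$,
\[
\phi(x,y)\asymp D(x,y)^2\asymp(\norm x+\norm y)^{2-p}\int(|x|+|y|)^{p-2}|x-y|^2.
\]
\end{lemma}
\begin{proof}
Write $j(b)=|b|^{p-1}\sgn b$. We use the standard estimates (see \cite{DE})
\[
\tfrac1p|a|^p+\tfrac{p-1}p|b|^p-aj(b)\asymp(|a|+|b|)^{p-2}|a-b|^2,\qquad
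\left||a|^{\beta-1}a-|b|^{\beta-1}b\right|\asymp(|a|+|b|)^{\beta-1}|a-b|,
\]
the first for real numbers and the second for vectors in a Hilbert space and fixed $\beta>0$. For unit vectors $\hat x,\hat y$, integrating them with $\beta=p/2$ gives $1-\langle\hat x,J\hat y\rangle\asymp1-\langle M\hat x,M\hat y\rangle$. If $x=\norm x\hat x$ and $y=\norm y\hat y$, then
\[
\phi(x,y)=(\norm x-\norm y)^2+2\norm x\norm y\left(1-\langle\hat x,J\hat y\rangle\right),
\]
and $D(x,y)^2$ is given by the same formula with $\langle M\hat x,M\hat y\rangle$. This proves the first comparison. The other one follows from the second estimate, applied first in $L^2$ with $\beta=2/p$ to $|x|^{p/2}\sgn x$ and $|y|^{p/2}\sgn y$, and then pointwise with $\beta=p/2$.
\end{proof}

\subsection{Almost zeros}

\begin{definition}
Let $0<\sigma\leq1$ and $\Lambda>0$. A point $w\in\overline{\dom T}$ with $\norm w\leq3$ is a \emph{$(\sigma,\Lambda)$-almost zero} if
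\[
\Lambda\langle w-y,u\rangle\leq D(y,w)^2+\sigma^2\qquad\text{for all }(y,u)\in T.
\]
\end{definition}

The next lemma combines the triangle inequality for $D$ with the usual ergodic estimate for proximal methods (see e.g.\ \cite{Nem}).

\begin{lemma}\label{lem:average}
If $m\geq1$ and $m(a_n-a_{n+m})\leq\sigma^2$, then there is a $(\sigma,cm)$-almost zero $w$ with $D(w,x_n)\leq C\sigma$.
\end{lemma}
\begin{proof}
Let $i$ range over $n,\dots,n+m-1$. Since $\phi(y_i,x_{i+1})\leq\phi(y_i,x_i)$ by convexity, both $D(x_i,y_i)$ and $D(y_i,x_{i+1})$ are at most $C\phi(y_i,x_i)^{1/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:descent}, we get $D(y_i,x_n)\leq C\sigma$ for all $i$.

Let $w$ be the average of the $y_i$ with the weights $\lambda_i=(1-\alpha_i)r_i\geq1-\bar\alpha$. It lies in the convex set $\overline{\dom T}$ and has norm at most $3$. As $\phi(\cdot,x_n)$ is convex, we have $D(w,x_n)\leq C\sigma$. For $(y,u)\in T$, monotonicity and summation of \eqref{eq:fejer} give
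\[
2\Big(\sum_i\lambda_i\Big)\langle w-y,u\rangle\leq2\sum_i\lambda_i\langle y_i-y,u_i\rangle\leq\phi(y,x_n)\leq C\left(D(y,w)^2+\sigma^2\right).\qedhere
\]
\end{proof}

We now pass from an almost zero to a point of the graph of $T$ in two ways. The first is a version of the Br\o ndsted--Rockafellar property (compare \cite{BS}).

\begin{lemma}\label{lem:BR}
If $w$ is a $(\sigma,\Lambda)$-almost zero, there is a $(y,u)\in T$ with $D(y,w)\leq\sigma$ and $\norm u\leq C\sigma^{2(s-1)/s}/\Lambda$.
\end{lemma}
\begin{proof}
Choose $c_1$ with $\langle w-y,Jw-Jy\rangle\geq2c_1D(y,w)^2$ for all $y$. Put $r=c_1\Lambda$, $y=J_rw$ and $u=(Jw-Jy)/r$. Then $2D(y,w)^2\leq\Lambda\langle w-y,u\rangle\leq D(y,w)^2+\sigma^2$, and so $D(y,w)\leq\sigma$. Finally, \eqref{eq:type} in the dual space reads $\norm{Jw-Jy}^{s/(s-1)}\leq C\phi(y,w)$.
\end{proof}

For $p>2$, this lemma is not enough for \eqref{eq:reg}. Even a very small $u$ can make $\norm{J^{-1}(Jy+u)-y}$ large if it is supported where $y$ is close to $0$. In finite dimensions, we can avoid this by solving a variational inequality over a box whose faces keep away from the corresponding coordinate hyperplanes.

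\begin{lemma}\label{lem:box}
Let $X=\ell_p^d$ with $p>2$ and let $w$ be a $(\sigma,\Lambda)$-almost zero with $\Lambda\geq\sqrt d$. Then there is an $x$ such that $y=J_1x$ satisfies
\[
D(y,w)\leq C\sigma\qquad\text{and}\qquad\norm{x-y}\leq Cd^{1-1/p}\sigma^{2/p}/\Lambda.
\]
\end{lemma}
\begin{proof}
Put
\[
b=\max\{\norm w,\sigma\},\qquad\tau=\left(\sigma^2b^{p-2}/d\right)^{1/p},\qquad m_i=\max\{|w_i|,\tau\},\qquad l_i=\tfrac12\tau^{p/2}m_i^{1-p/2}.
\]
Then $d\tau^p\leq b^p$, $m_i\leq b$, $m_i^{p-2}l_i^2=\tau^p/4$ and $\sigma/(2\sqrt d)\leq l_i\leq\tau/2$. Let $Q=\prod_iQ_i$, where $Q_i=[w_i-l_i,w_i+l_i]$ if $|w_i|\geq\tau$ and $Q_i=[-2\tau,2\tau]$ otherwise. Every $\eta\in Q_i$ satisfies $|\eta|\leq2m_i$ and $|\eta-w_i|\leq6l_i$. The two endpoints also satisfy $|\eta|\geq m_i/2$ and $|\eta-w_i|\geq l_i$.

As $w\in\overline{\dom T}$, the interior of $Q$ meets $\dom T$. So the sum of $T$ and the normal cone operator $N_Q$ is maximally monotone, and it is surjective since its domain is bounded (see \cite{Roc70}). Choose $(y,u)\in T$ with $y\in Q$ and $-u\in N_Q(y)$, and put $x=J^{-1}(Jy+u)$. Then $y=J_1x$ and $\norm y\leq4b$. If $b=\sigma$, we have $D(y,w)\leq\norm y+\norm w\leq5\sigma$. If $b=\norm w$, Lemma \ref{lem:mazur} gives $D(y,w)^2\leq Cb^{2-p}d\tau^p=C\sigma^2$.

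Let $I=\{i\mid u_i\neq0\}$, which we may assume to be nonempty. For $i\in I$, the coordinate $y_i$ is an endpoint of $Q_i$ and $u_i$ has the sign of $w_i-y_i$. Therefore
\[
\sum_i|u_i|l_i\leq\langle w-y,u\rangle\leq C\sigma^2/\Lambda.
\]
It follows that $\norm u\leq C\sqrt d\,\sigma/\Lambda\leq Cb$, and so $\norm x\leq Cb$. It also follows that
\[
U^2:=b^{p-2}\sum_{i\in I}m_i^{2-p}u_i^2=\frac{4d}{\sigma^2}\sum_{i\in I}u_i^2l_i^2\leq\frac{Cd\sigma^2}{\Lambda^2}.
\]
Put $W^2=b^{2-p}\sum_{i\in I}m_i^{p-2}(x_i-y_i)^2$. Since $|y_i|\geq m_i/2$ on $I$, Lemma \ref{lem:mazur} and the Cauchy--Schwarz inequality give
\[
cW^2\leq\phi(x,y)\leq2\langle x-y,u\rangle\leq2UW.
\]
Hence $W\leq CU$ and $\phi(x,y)\leq CU^2$.

The restriction of $x-y$ to $I$ has $\ell_2$-norm, and thus $\ell_p$-norm, at most $(b/\tau)^{p/2-1}W$. For $i\notin I$, the equation $(Jx)_i=(Jy)_i$ says that $x_i=(\norm x/\norm y)^{(p-2)/(p-1)}y_i$. So the rest of $x-y$ has norm at most $\left|\norm x-\norm y\right|\leq\phi(x,y)^{1/2}$. Altogether, using $\tau\leq b\leq3$,
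\[
\norm{x-y}\leq C(b/\tau)^{p/2-1}U\leq C\left(\frac{db^2}{\sigma^2}\right)^{1/2-1/p}\frac{\sqrt d\,\sigma}{\Lambda}\leq\frac{Cd^{1-1/p}\sigma^{2/p}}\Lambda.\qedhere
\]
\end{proof}

\subsection{The resulting rates}

For $p<2$, Proposition \ref{pro:general} already gives the rate $CK(c\eps)^2$. For $p>2$, we obtain the following.

\begin{theorem}\label{thm:finite}
If $p>2$, then $N_{\ell_p^d}(\rho,\eps)\leq Cd^{2-2/p}K(c\eps)^2$.
\end{theorem}
\begin{proof}
Let $a\leq8$, $n\in I_a$ and $\sigma=c_0\sqrt a$ for a small constant $c_0$. Suppose that $m\geq C\sqrt d$ and $m(a_n-a_{n+m})\leq\sigma^2$. Lemmas \ref{lem:average} and \ref{lem:box} provide $y=J_1x$ with $D(y,x_n)\leq C\sigma$ and $\norm{x-y}\leq Cd^{1-1/p}a^{1/p}/m$. Every zero has $D$-distance at least $c\sqrt a$ from $x_n$. So for small $c_0$, the triangle inequality gives $\norm y\leq4$ and $a(y)\geq ca$. By \eqref{eq:dist} and \eqref{eq:reg2}, we get $\norm{x-y}\geq\rho(ca^{1/2})$. Thus $m\leq Cd^{1-1/p}K(ca^{1/p})$.

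Consequently, there is an $m\leq Cd^{1-1/p}K(ca^{1/p})$, with a larger $C$, such that $a_n-a_{n+m}>c_0^2a/m$ for all $n\in I_a$. At most $Cm$ disjoint blocks of length $m$ can then begin in $I_a$, so that $|I_a|\leq Cm^2$. Now apply Lemma \ref{lem:levels}.
\end{proof}

If regularity is imposed on $T$ instead of on its resolvent, the dimension plays no role. For $\lambda>0$ and $\gamma\geq1$, call a run \emph{$(\lambda,\gamma)$-subregular} if $\norm u\geq\lambda\dist(y,Z)^\gamma$ for all $(y,u)\in T$ with $\norm y\leq5$. Let $N^{\lambda,\gamma}_X(\eps)$ be defined like $N_X(\rho,\eps)$, using these runs.

\begin{theorem}\label{thm:subreg}
Let $X$ be any $L^p$-space. With $C$ also depending on $\lambda$ and $\gamma$,
\[
N_X^{\lambda,\gamma}(\eps)\leq\begin{cases}C\log(2/\eps)&\text{if }\gamma=1\text{ and }p>2,\\ C\eps^{-2\kappa(\gamma+1-s)}&\text{otherwise.}\end{cases}
\]
\end{theorem}
\begin{proof}
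We argue as in the previous proof, with Lemma \ref{lem:BR} in place of Lemma \ref{lem:box}. If $n\in I_a$ and $m(a_n-a_{n+m})\leq c_0^2a$, we obtain $(y,u)\in T$ with $\norm y\leq4$, $\dist(y,Z)\geq ca^{1/s}$ and $\norm u\leq Ca^{(s-1)/s}/m$. Subregularity gives $m\leq Ca^{-(\gamma+1-s)/s}$. As before, $|I_a|\leq Ca^{-2(\gamma+1-s)/s}$, and Lemma \ref{lem:levels} applies.
\end{proof}

\section{Lower bounds in fixed dimension}\label{sec:lower}

All runs in the rest of the paper have $\alpha_n=0$ and $r_n=1$. We will verify regularity through the following criterion.

\begin{lemma}\label{lem:criterion}
Let $t>0$. Suppose that whenever $y=J_1x$ and $\norm{x-y}<\dist(y,Z)$, we have
\[
\dist(y,Z)\leq t/2\qquad\text{and}\qquad\norm{x-y}\geq2\dist(y,Z)\rho(t)/t.
\]
Then the inequality in \eqref{eq:reg} holds for all $x\in X$.
\end{lemma}
\begin{proof}
If $\norm{x-y}\geq\dist(y,Z)$, then $\rho(\dist(x,Z))\leq\dist(x,Z)/2\leq\norm{x-y}$. Otherwise $\dist(x,Z)\leq2\dist(y,Z)\leq t$, and admissibility gives $\rho(\dist(x,Z))\leq2\dist(y,Z)\rho(t)/t$.
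\end{proof}

\subsection{Stiff and flat coordinates}

Let $k\in\{1,2\}$ and let $X$ be one of the spaces
\begin{equation}\label{eq:spaces}
\ell_p^d\quad\text{with }p\neq2\text{ and }d\geq2k,\qquad\qquad\ell_s^{k+1}\oplus_2\ell_q^{k+1}.
\end{equation}
Both have power type $(q,s)$. In this section, constants may also depend on $d=\dim X$. We single out two disjoint groups of $k$ coordinates, called \emph{stiff} and \emph{flat}. In the second space, they are taken from the first and the second summand, respectively. The stiff and flat parts of a vector or functional $u$ are denoted by $u'$ and $u''$, and $|\cdot|$ is the Euclidean norm.

Let $0<\eps\leq1$ and $t=\eps^\kappa$, so that $t^s=\eps^q$. Define $z\in X$ by letting $2dz_i$ be $t$ in the stiff coordinates if $s<2$, $\eps$ in the flat coordinates if $q>2$, and $1$ in all other cases. The box $B=\{x\mid|x_i-z_i|\leq z_i/2\text{ for all }i\}$ lies in the unit ball. At a point with positive coordinates, the Hessian of $\frac12\norm\cdot_p^2$ has the entries
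\[
(p-1)\norm x^{2-p}x_i^{p-2}\delta_{il}+(2-p)\norm x^{2-2p}x_i^{p-1}x_l^{p-1}.
\]
By the Cauchy--Schwarz inequality, it lies between $\min\{1,p-1\}$ and $\max\{1,p-1\}$ times the diagonal matrix with entries $\norm x^{2-p}x_i^{p-2}$. We apply this to $X$, or to each of its two summands. On $B$, the Hessian of $\frac12\norm\cdot^2$ is thus comparable to the diagonal matrix with entries $t^{s-2}$ in the stiff coordinates, $\eps^{q-2}$ in the flat coordinates and $1$ elsewhere. Moreover, all entries in the flat rows are at most $C\eps^{q-2}$ in absolute value, so that
\begin{equation}\label{eq:flat}
|(Jx-Jy)''|\leq C\eps^{q-2}\norm{x-y}\qquad\text{for }x,y\in B.
\end{equation}

For $\xi=(\xi',\xi'')\in\R^k\times\R^k$, let $\iota(\xi)$ arise from $z$ by adding $t\xi'$ to the stiff and $\eps\xi''$ to the flat coordinates. For $u\in X^*$, put $\pi(u)=\eps^{-q}(tu',\eps u'')$. Let $r=1/(16d)$. If $|\xi|\leq2r$, then $B$ contains the ball of radius $rt$ around $\iota(\xi)$. For such $\xi$, the function $h(\xi)=\frac12\eps^{-q}\phi(\iota(\xi),z)$ satisfies
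\begin{equation}\label{eq:h}
\nabla h(\xi)=\pi(J\iota(\xi)-Jz)\qquad\text{and}\qquad c\,\mathrm{Id}\leq\nabla^2h(\xi)\leq C\,\mathrm{Id}.
\end{equation}

\subsection{The operator}

Write $\zeta=\xi'+\xi''$. Let $A$ be the identity if $k=1$ and the rotation by $\pi/2$ if $k=2$. For $L\geq1$, put
\[
\Omega=\{\xi\mid|\xi''|+2|\zeta|\leq r\},\qquad S\xi=\tfrac1L(A\zeta,A\zeta)+N_\Omega(\xi),\qquad T=\{(\iota(\xi),u)\mid\xi\in\Omega,\ \pi(u)\in S\xi\}.
\]
Note that $|\xi|\leq2r$ on $\Omega$. The operator $T$ is the s�um of a continuous affine monotone operator and the normal cone operator of $\iota(\Omega)$, so it is maximally monotone. For $k=1$, it is a subdifferential. The factor $2$ in the definition of $\Omega$ ensures that the normal cone cannot cancel the flat part of $S$.

\begin{lemma}\label{lem:force}
If $g\in S\xi$, then $|g'|\geq|\zeta|/L$ and $|g''|\geq|\zeta|/(2L)$. Moreover, $\dist(\iota(\xi),Z)\leq2t|\zeta|$.
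\end{lemma}
\begin{proof}
Let $\zeta\neq0$ and $e=\zeta/|\zeta|$. Every element of $N_\Omega(\xi)$ has the form $\mu(2e,2e+v)$ with $\mu\geq0$ and $|v|\leq1$. Thus $g'=A\zeta/L+2\mu e$ and $g''=g'+\mu v$. As $\langle A\zeta,e\rangle\geq0$, we get $|g'|\geq\max\{|\zeta|/L,2\mu\}$, and so $|g''|\geq|g'|/2$. The last claim holds since $\iota(-\xi'',\xi'')\in Z$.
\end{proof}

\begin{lemma}\label{lem:slow}
There is a run for $T$ which converges to $z$ and satisfies $\norm{x_n-z}\geq c\eps$ for all $n\leq cL^k$.
\end{lemma}
\begin{proof}
Choose $\eta_0\in\R^k$ whose norm is a small constant. By \eqref{eq:h} and $\nabla h(0)=0$, minimizing $h(\xi)-\langle(\eta_0,\eta_0),\xi\rangle$ gives a point $\xi_0$ with $\nabla h(\xi_0)=(\eta_0,\eta_0)$ and $|\xi_0|\asymp|\eta_0|$. The run from $\iota(\xi_0)$ has the form $x_n=\iota(\xi_n)$, where $\nabla h(\xi_n)-\nabla h(\xi_{n+1})\in S\xi_{n+1}$.

The quantities $E_n=\eps^{-q}\phi(z,x_n)\asymp|\xi_n|^2$ are nonincreasing. So for small $|\eta_0|$, all $\xi_n$ lie in the interior of $\Omega$. Hence $\nabla h(\xi_n)=(\eta_n,\eta_n)$ with $\eta_n-\eta_{n+1}=A\zeta_{n+1}/L$. By \eqref{eq:three} and \eqref{eq:h},
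\[
E_n-E_{n+1}=\eps^{-q}\phi(x_{n+1},x_n)+\tfrac2L\langle A\zeta_{n+1},\zeta_{n+1}\rangle\asymp L^{-k}|\zeta_{n+1}|^2.
\]
This shows that $\zeta_n\to0$. Since $c|\xi_n|^2\leq\langle\nabla h(\xi_n),\xi_n\rangle=\langle\eta_n,\zeta_n\rangle$, we get $x_n\to z$. It also shows that $E_n-E_{n+1}\leq CL^{-k}E_0$. For $n\leq cL^k$, we therefore have $E_n\geq E_0/2$ and thus $|\eta_n|\geq c$. Finally, $(Jx_n-Jz)''=\eps^{q-1}\eta_n$, so the claim follows from \eqref{eq:flat}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $X$ be one of the spaces \eqref{eq:spaces}. For all admissible $\rho$ and all $0<\eps\leq c$,
\[
N^\partial_X(\rho,\eps)\geq cK(C\eps)\quad\text{if }k=1,\qquad\qquad N_X(\rho,\eps)\geq cK(C\eps)^2\quad\text{if }k=2.
\]
If $k=2$ and $\gamma+1>s$, then also $N_X^{\lambda,\gamma}(\eps)\geq c\eps^{-2\kappa(\gamma+1-s)}$ for $0<\eps\leq c$, where now $c$ depends on $\lambda$ and $\gamma$ as well.
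\end{theorem}
\begin{proof}
Let $y=J_1x=\iota(\xi)$ with $\norm{x-y}<\dist(y,Z)$. By Lemma \ref{lem:force}, we have $\dist(y,Z)\leq rt$, so $x\in B$. Since $\pi(Jx-Jy)\in S\xi$, the same lemma and \eqref{eq:flat} give
\[
\norm{x-y}\geq\frac{c\eps|\zeta|}L\geq\frac{c\eps}{tL}\dist(y,Z).
\]
So Lemma \ref{lem:criterion} applies for $L=cK(\eps)$. By \eqref{eq:K}, this is at least $1$ for $\eps\leq c$. The first two claims now follow from Lemma \ref{lem:slow} after rescaling $\eps$.

For the last claim, let $y=\iota(\xi)$ and $u\in Ty$. Lemma \ref{lem:force} gives $\norm u\geq ct^{s-1}|\zeta|/L$ and $\dist(y,Z)^\gamma\leq2t^\gamma|\zeta|$. So the run is $(\lambda,\gamma)$-subregular for $L=ct^{s-1-\gamma}$, and we conclude as before.
\end{proof}

The operators above depend on $\eps$. In infinite dimensions, they can be combined into a single one. For a linear modulus, this attains the bound of Theorem \ref{thm:convex} at all times, up to a logarithm.

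\begin{corollary}
Let $\rho(t)=t/2$. There are a space of power type $(q,s)$ and a $\rho$-regular run in it, for a subdifferential, whose limit $x^*$ satisfies $\norm{x_n-x^*}\geq cn^{-1/(\kappa-1)}/\log n$ for all large $n$.
\end{corollary}
\begin{proof}
Let $X=\ell_s^2\oplus_2\ell_q^2$. The space $\ell_2(X)$ has power type $(q,s)$ by \cite{Fig}, and its duality map acts on each summand separately. For large $i$, let $T_i$ be the operator from the previous proof for $k=1$ and $\eps=2^{-i}$, and let $b_i=1/(2i)$. Take the direct sum of the operators $b_iT_i(\cdot/b_i)$ and scale the starting points by $b_i$. This sum is the subdifferential of the sum of the corresponding nonnegative convex functions, and its resolvent also acts on each summand separately. The inequality $\norm{x-J_1x}\geq\dist(x,Z)/2$ holds everywhere in each summand, hence also in the sum. By Lemma \ref{lem:slow}, we have $\norm{x_n-x^*}\geq cb_i2^{-i}$ whenever $n\leq c2^{i(\kappa-1)}$. Take the least such $i$.
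\end{proof}

\begin{remark}[For logicians]
The lower bounds hold for every rate that depends only on the space, on $\rho$ and on bounds for the parameters and initial data, whether or not it is computable. They therefore also limit what can be extracted with this uniformity from any other convergence proof. For instance, for $\rho(t)=\frac t2e^{-1/t}$, every such rate in the spaces \eqref{eq:spaces} is at least $\exp(c\eps^{-\kappa})$ for small $\eps$, and so it is not polynomial in $1/\rho(c\eps)$.
\end{remark}

\section{The role of the dimension}

It remains to show that the restriction to a fixed dimension in Theorem \ref{thm:finite} is essential for large $p$. The idea is to make the choice in Lemma \ref{lem:box} expensive. A transport operator forces its argument to rise from $0$, and it acts where this happens. We first show the mechanism in its simplest form.

\begin{proposition}
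Let $X=L^p[0,1]$ with $p>2$ and let $\rho(t)=\lambda t$ with $0<\lambda\leq c$. Then $N_X(\rho,1/5)\geq c\lambda^{2-p}$. In particular, no bound of the form $CK(c\eps)^2$ holds in $X$ for all admissible $\rho$ if $p>4$.
\end{proposition}
\begin{proof}
For $L\geq1$, let $Ty=\dot y/L$ for absolutely continuous $y$ with $y(0)=0$ and $\dot y\in X^*$. Its inverse is bounded, linear and monotone, so $T$ is maximally monotone and $Z=\{0\}$.

We claim that $\norm{x-J_1x}\geq cL^{-1/(p-2)}\norm x$. By homogeneity, we may assume that $y=J_1x$ has norm $1$, and we may assume that $\sigma=\norm{x-y}\in(0,1/2]$. Let $\tau_0$ be the first point with $|y(\tau_0)|=\sigma$. On $[0,\tau_0]$, both $x$ and $y$ have $L^p$-norm at most $2\sigma$. The claim follows from
\[
\sigma\leq\int_0^{\tau_0}|\dot y|=L\int_0^{\tau_0}|Jx-Jy|\leq CL\sigma^{p-1}.
\]
So all runs are $\rho$-regular for $L=c\lambda^{2-p}$. Let $x_0=1$ and $w(\tau)=1-\tau$. Then $\norm{x_n}\leq1$ and $\langle w,Jx_n-Jx_{n+1}\rangle=\frac1L\int x_{n+1}\leq1/L$. Hence $\norm{x_n}\geq\langle w,Jx_n\rangle\geq1/4$ for $n\leq L/4$, while $x_n\to0$ by Proposition \ref{pro:general}.
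\end{proof}

To change the exponent of $\eps$ for a \emph{fixed} modulus, we combine this with a tilted set of zeros. The transport term then has to be switched off on the zeros. We compensate for the resulting loss of monotonicity by a small gradient term, which is possible if the dimension is large.

\begin{theorem}\label{thm:dimension}
Let $p\geq3$. For all admissible $\rho$ and all $0<\eps\leq c$,
\[
cK(C\eps)^{p/3}\leq\sup_{d}N_{\ell_p^d}(\rho,\eps)\leq CK(c\eps)^p,
\]
where the constants depend only on $p$ and $\bar\alpha$.
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{pro:general}. For the lower bound, let $L\geq1$ and put
\[
\theta=L^{-1/(p-1)},\qquad d=\lceil\theta^2L^2\rceil,\qquad\text{so that}\qquad\theta d^{-1/2}\leq1/L\quad\text{and}\quad\theta d^{-1/p}\geq cL^{-3/p}.
\]
All norms and pairings on $\R^d$ are taken with respect to the uniform probability measure, and $\mathbf1=(1,\dots,1)$.

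\medskip

\emph{The operator.} For $\xi=(w,v)\in\R\times\R^d$, put $\psi(\xi)=w+\langle v,\mathbf1\rangle+\norm v_2^2$. Let $(Vv)_i=v_i-v_{i-1}$, where $v_0=0$, and let $F(\tau)=\tau^++(\tau^+)^2$. Define
\begin{gather*}
\Omega=\{(w,v)\mid-2\leq w\leq0,\ 0\leq v_1\leq\dots\leq v_d\leq1\},\\
S_0\xi=\tfrac1L\partial F(\psi(\xi))\nabla\psi(\xi)+\theta\psi(\xi)^+(0,Vv),\qquad S=S_0+N_\Omega.
\end{gather*}
The linear map $V$ is monotone. On $\Omega$, we have $\psi\leq2$ and $\norm{Vv}_2\leq d^{-1/2}$.

To see that $S_0$ is monotone on $\Omega$, take two points of $\Omega$. Let $\psi_1,\psi_2$ be the values of $\psi$, let $\mu_l\in\partial F(\psi_l)$, let $\delta$ be the $\norm\cdot_2$-distance of the $v$-components and put $\Delta=|\psi_1^+-\psi_2^+|$. The first summand of $S_0$ contributes
\[
\tfrac1L\left((\mu_1-\mu_2)(\psi_1-\psi_2)+(\mu_1+\mu_2)\delta^2\right)\geq0
\]
to the monotonicity inequality. If $\psi_1,\psi_2\leq0$, the second summand vanishes. Otherwise $\mu_1+\mu_2\geq1$, so the above is at least $(\Delta^2+\delta^2)/L$, while the second summand contributes at least $-\theta d^{-1/2}\Delta\delta\geq-\Delta\delta/L$. Thus $S$ is monotone. As $S_0$ is upper semicontinuous with nonempty compact convex values, Kakutani's fixed point theorem shows that $\mathrm{Id}+S$ is surjective. So $S$ is maximally monotone.

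Let $X=\R\oplus_p(\R^d,\norm\cdot_p)$, which is isometric to $\ell_p^{d+1}$. Put $t=\eps^{p/2}$ and $\eps_0=c_0\eps$ for a small constant $c_0$, and define
\[
\iota(w,v)=\left(\tfrac12+\tfrac t4w,\ \eps_0v\right),\qquad\pi(u',u'')=\eps_0^{-p}\left(\tfrac t4u',\ \eps_0u''\right),\qquad T=\{(\iota(\xi),u)\mid\pi(u)\in S\xi\}.
\]
Then $T$ is maximally monotone as well.

\medskip

\emph{Regularity.} Let $\xi=(w,v)\in\Omega$ with $\psi=\psi(\xi)>0$. Then $v\neq0$. Let $i$ be the first index with $v_i>0$. The only constraint on $v_i$ which can be active is its upper bound, so normal vectors at $\xi$ have a nonnegative component there. For $(g',g'')\in S\xi$, we therefore have
\begin{equation}\label{eq:front}
g''_i\geq\theta^{p-1}+\theta\psi v_i.
\end{equation}
In particular, $Z=\iota(\Omega\cap\{\psi\leq0\})$. Replacing $w$ by $w-\psi\geq-2$ shows that $\dist(\iota(\xi),Z)\leq t\psi/4\leq t/2$.

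Now let $y=\iota(\xi)=J_1x$ with $\norm{x-y}<\dist(y,Z)$, so that $\psi>0$. Write $x=\iota(\tilde w,\tilde v)$ and $\sigma=d^{1/p}\norm{x-y}/\eps_0$. Both $|\tilde v_i-v_i|$ and $\norm{x-y}$ are at most $\sigma$, and $\norm x,\norm y\in[1/4,1]$ for small $\eps$. Since $p\geq3$ and $v_i\leq1$, the element $g=\pi(Jx-Jy)$ of $S\xi$ satisfies
\[
g''_i=\norm x^{2-p}|\tilde v_i|^{p-1}\sgn\tilde v_i-\norm y^{2-p}v_i^{p-1}\leq C(\sigma^{p-1}+\sigma v_i).
\]
Comparison with \eqref{eq:front} gives $\sigma\geq c\theta\min\{1,\psi\}\geq c\theta\psi$. Hence
\[
\norm{x-y}\geq c\eps_0L^{-3/p}\psi\geq\frac{c\eps_0}{tL^{3/p}}\dist(y,Z).
\]
So Lemma \ref{lem:criterion} applies for $L=cK(\eps)^{p/3}$, where $c$ depends on $c_0$. By \eqref{eq:K}, we have $L\geq1$ for small $\eps$.

\medskip

\emph{The run.} Let $x_n=\iota(w^n,v^n)$ be the run from $x_0=\iota(0,\mathbf1)$. By Proposition \ref{pro:general}, it converges to a zero $x^*=\iota(w^*,v^*)$. For the zero $z=\iota(0,0)$, Lemma \ref{lem:mazur} gives
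\[
c(tw^*)^2\leq\phi(z,x^*)\leq\phi(z,x_0)\leq Cc_0^pt^2
\]
with constants that do not depend on $c_0$. Fix $c_0$ so small that this forces $|w^*|\leq1$. Then $\langle v^*,\mathbf1\rangle+\langle v^*,\mathbf1\rangle^2\leq1$, and so $\langle v^*,\mathbf1\rangle\leq2/3$.

On the other hand, $S(0,\mathbf1)$ contains $g=\frac5L(1,3\cdot\mathbf1)+2\theta(0,V\mathbf1)$, and for all $\xi\in\Omega$,
\[
\langle(0,\mathbf1)-\xi,g\rangle\leq25/L+2\theta/d\leq27/L.
\]
Using Lemma \ref{lem:mazur}, \eqref{eq:fejer} with $y=x_0$ and monotonicity, we obtain
\[
c\eps_0^p\norm{\mathbf1-v^n}_p^p\leq\phi(x_0,x_n)\leq54\,\eps_0^pn/L.
\]
For $n\leq cL$, we thus have $\langle v^n,\mathbf1\rangle\geq5/6$, and so $\norm{x_n-x^*}\geq\eps_0/6$. The claim follows after rescaling $\eps$.
\end{proof}

\end{document}
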